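# Limits on the convergence rate of analog gradient flows for Gaussian linear programs: the exponent 2/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ben-Hur, Feinberg, Fishman and Siegelmann computed the distribution of the rate at which the Faybusovich flow approaches the optimum of a solvable Gaussian linear program with $m$ constraints and proportionally many variables. We determine how far this rate can be improved by changing the flow. We allow every $C^1$ flow on the feasible polyhedron that is linear in the cost vector and never decreases the objective, with unlimited preprocessing of the constraints. For all such flows, the fastest relaxation rate at the optimum exceeds the slowest by a factor of order at least $m^{2/3}$, and the sum of the rates exceeds the slowest by a factor of order at least $m^{4/3}$. For the Faybusovich flow these factors are $m\sqrt{\log m}$ and $m^2$. A diagonal rescaling, read off from the solution for one independent cost, attains the second bound up to a constant and the first up to $(\log m)^{2/3}$. Behind the exponent is a property of the ensemble: the optimal bases for two independent costs differ in order $m^{2/3}$ columns. All orders hold in probability. The results concern the asymptotic rate, not the initial transient.

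---

An analog computer for an optimization problem is a dynamical system whose attracting fixed point encodes the answer. The data enter as parameters of the vector field, and the time needed for each further digit is set by the slowest relaxation rate at the fixed point. Many fields share the same attractor, so the analysis of one device leaves open what the best device can do. In this letter we settle that question, at the level of exponents, for gradient-like flows and the Gaussian ensemble of Linear Programming (LP) problems.

Ben-Hur, Feinberg, Fishman and Siegelmann [1, 2] studied the flow of Faybusovich [3] on this ensemble. For $n$ variables and $m$ constraints, both large and in a fixed ratio, they showed that its convergence rate $\Delta_{\min}$ obeys the scaling law
$$
\mathcal P(\Delta_{\min}>\Delta)\simeq e^{x_\Delta^2}\,{\rm erfc}(x_\Delta),\qquad x_\Delta=\frac{(n-m)\Delta}{\sqrt{\pi m}}. \tag{1}
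$$
Each digit therefore takes a time of order $\sqrt m$. Numerical evidence that (1) holds in other ensembles was given in [4].

Later work gave instance-wise convergence bounds for the same trajectories [5, 6], and a convergence theory for general Hessian metrics [7]. Diagonal rescalings are known to improve the condition measures of digital LP algorithms. Some use only the constraints [8], while others also use the cost [9]. We know of no earlier lower bound for this ensemble that covers all metrics, and of no cost-independent metric shown to improve the exponent in (1).

We write the LP problem as
$$
\max\{c^Tx:\ x\in P\},\qquad P=\{x\in\mathbb R^n:\ Ax=b,\ x\ge0\},
$$
where $A$ has columns $a_1,\dots,a_n\in\mathbb R^m$, and we put $d=n-m$. A basis $\mathcal B$ is a set of $m$ indices whose columns form an invertible matrix $B$. Its complement is $\mathcal N$. It determines
$$
x^*_{\mathcal B}=B^{-1}b,\qquad x^*_{\mathcal N}=0,\qquad y=B^{-T}c_{\mathcal B},\qquad \Delta_i=a_i^Ty-c_i .
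$$
The $\Delta_i$ with $i\in\mathcal N$ are linearly independent linear forms in $c$, and
$$
c^T(x^*-x)=\sum_{i\in\mathcal N}\Delta_ix_i\qquad(x\in P). \tag{2}
$$
If $x^*_{\mathcal B}>0$, then $x^*$ is a nondegenerate vertex. It is optimal exactly when $c$ lies in the normal cone $\mathcal K=\{c:\Delta_i\ge0\text{ for all }i\in\mathcal N\}$.

We call a flow *admissible* if it has the form
$$
\frac{dx}{dt}=F(x)=G(x)\,c ,
$$
where $G$ is a $C^1$ matrix function on $P$ and, for every $c\in\mathbb R^n$, the flow stays in $P$ and satisfies $c^TF\ge0$. The function $G$ may depend in any measurable way on $A$, $b$ and an independent random seed. It need not be symmetric or easy to compute. The class contains the gradient flow of every cost-independent Riemannian metric that confines the motion to $P$ and has a $C^1$ inverse there. Some restriction on the dependence on $c$ is necessary, since otherwise one could build the answer into the field and take $F=x^*-x$.

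For positive weights $\kappa_i$, an example is
$$
F_\kappa(x)=\big[X_\kappa-X_\kappa A^T(AX_\kappa A^T)^{-1}AX_\kappa\big]c,\qquad X_\kappa={\rm Diag}(\kappa_ix_i). \tag{3}
$$
The Faybusovich flow is the case $\kappa_i=1$. In general, (3) is the Faybusovich flow of the same problem written in the variables $x_i/\kappa_i$. Near a vertex, every admissible flow has rates of the same form as these examples.

**Lemma 1.** *For an admissible flow and a nondegenerate vertex $x^*$, there are numbers $\kappa_i\ge0$, which may depend on the vertex but not on $c$, such that as $x\to x^*$,*
$$
F_i(x)=-x_i\,(\lambda_i+o(1)),\qquad \lambda_i=\kappa_i\Delta_i\qquad(i\in\mathcal N).
$$

*Proof.* Invariance of $P$ gives $AF=0$, and $F_i\ge0$ wherever $x_i=0$. Applying this to $c$ and to $-c$ shows that $F_i$ vanishes wherever $x_i=0$. In the local coordinates $x_{\mathcal N}$ the expansion therefore holds with $\lambda_i=-\partial F_i/\partial x_i(x^*)$, which is a linear form in $c$.

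On the edge where $x_i$ is the only nonzero coordinate in $\mathcal N$, we have $c^TF=x_i\Delta_i(\lambda_i+o(1))$. Hence $\Delta_i\lambda_i\ge0$ for all $c$. Two linearly independent forms take opposite signs somewhere, so $\lambda_i$ is a nonnegative multiple of $\Delta_i$. ∎

From now on $\lambda=(\lambda_i)_{i\in\mathcal N}$ denotes the rates at the optimal vertex. If $\lambda_{\min}>0$, an interior trajectory converging to $x^*$ enters its $\epsilon$-vicinity at time $(1+o(1))|\log\epsilon|/\lambda_{\min}$ as $\epsilon\to0$.

Multiplying a field by a constant multiplies all its rates, so devices must be compared at equal resources. We use
$$
R_p=\frac{\|\lambda\|_p}{\lambda_{\min}},\qquad 1\le p\le\infty ,
$$
with $R_p=\infty$ if a rate vanishes. Thus $R_\infty$ is the relaxation time of a device whose fastest rate is one. Likewise $R_1$ is the relaxation time of a device that contracts phase space volume at unit rate at its fixed point.

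The ensemble $\mathcal P$ is that of [1, 2]. The entries of $(A,b,c)$ are independent standard Gaussians, conditioned on the existence of an optimal solution. Throughout, $m\to\infty$ with $r_0\le m/n\le1-r_0$ for a fixed $r_0>0$.

We write $U\lesssim V$ if, for every $\varepsilon>0$, there is an $M$ such that $\mathcal P(U\le MV)\ge1-\varepsilon$ for all large $m$. We write $U\asymp V$ if also $V\lesssim U$. The constants depend only on $\varepsilon$, $r_0$ and $p$. For the Faybusovich flow, Appendix A gives
$$
\|\lambda\|_1\asymp m^{3/2},\qquad R_p\asymp m^{1+1/p}\quad(p<\infty),\qquad R_\infty\asymp m\sqrt{\log m}. \tag{4}
$$

Our first result limits every possible improvement.

**Theorem 1.** *In this ensemble, every admissible flow satisfies*
$$
R_p\gtrsim m^{\frac23\left(1+\frac1p\right)}\qquad\text{for each }1\le p\le\infty .
$$

To reach this limit we calibrate the device on one sample problem. Given $A$ and $b$, draw independent standard Gaussian vectors until one is found whose objective is bounded above on $P$, and call it $c'$. Solve the problem $(A,b,c')$, and mark its optimal quantities with a prime. In particular $x'$ is its optimal vertex, and $\Delta_i'=0$ for $i\in\mathcal B'$. Set
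$$
\kappa_i=\big(1+m^{-1/6}\Delta_i'\big)^{-5/2},\qquad i=1,\dots,n. \tag{5}
$$
These weights do not involve $c$, so one calibration serves for later costs on the same polyhedron.

**Theorem 2.** *In this ensemble, the number of draws needed to find $c'$ is $\lesssim1$. Almost surely, the flow (3) with weights (5) is admissible and converges to the optimum from every interior point. It satisfies*
$$
R_p\lesssim m^{\frac23\left(1+\frac1p\right)}\quad\text{for each }1\le p<\infty,\qquad R_\infty\lesssim(m\log m)^{2/3}.
$$

For a direct comparison with (1), allow a device the same volume contraction as the Faybusovich flow, namely $\|\lambda\|_1\lesssim m^{3/2}$. Then the time per digit can be lowered
$$
\text{from}\quad 1/\Delta_{\min}\asymp m^{1/2}\quad\text{to}\quad 1/\lambda_{\min}\asymp m^{-1/6},
$$
and no admissible flow lowers its order further. The field $m^{2/3}F_\kappa$ achieves this. If the fastest rate is held at its Faybusovich value instead, the best time per digit is $m^{1/6}$, up to logarithms.

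An unrelated cost is useful because, in this ensemble, the constraints nearly determine the optimal basis.

**Theorem 3.** *In this ensemble, with $c'$ drawn as above, the optimal bases for $c$ and $c'$ satisfy $|\mathcal B'\setminus\mathcal B|\asymp m^{2/3}$.*

We indicate where the exponent comes from before turning to the proofs. The $j$-th smallest nonzero $\Delta_i$ is of order $j/\sqrt m$, and the $j$-th smallest nonzero $x_i'$ is of order $j/m$. If the bases differ in $k$ columns, (2) makes $c^T(x^*-x')$ at least of order $k^3/m^{3/2}$. But this gap is only of order $\sqrt m$, which forces $k\lesssim m^{2/3}$. A similar cubic relation between distance and excess cost was proposed for random matching and traveling salesman problems by Aldous and Percus [10].

The link to the lower bound is an inequality that holds for every polyhedron.

**Proposition 1.** *Let $\mathcal K$ be the normal cone at a nondegenerate vertex, and let $c$ be standard Gaussian conditioned on $\mathcal K$. Put $\bar c=\mathbb Ec$ and $q=\|\bar c\|^2$. For every admissible flow, $1\le p\le\infty$, $t>0$ and $0<\sigma<1$,*
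$$
{\rm Prob}\big(R_p<\sigma q^{1+1/p}/t\big)\le\sigma+e^{-t}.
$$

The quantity $q$ measures how much the identity of the optimal vertex reveals about the cost. We show that $y'$ predicts the direction of $y$ to accuracy $m^{-1/3}$. By the random matrix estimates for small singular values, this is enough to predict the components of $c_{\mathcal B}$ along order $m^{2/3}$ singular directions of $B$. Hence $q\gtrsim m^{2/3}$. The estimate that makes calibration work thus also shows that it cannot be beaten.

To summarize, the best admissible flow behaves as if the problem had size $m^{2/3}$ rather than $m$. This holds up to constants for every finite $p$, and up to a logarithmic factor for $p=\infty$. One rescaling of the Faybusovich flow achieves it for all $p$ at once.

Several questions remain. What is the correct power of the logarithm for $p=\infty$? Does the best rate have an explicit scaling function, as in (1)? Is the exponent universal in the sense of [4]? Can calibration also shorten the transient, whose length was estimated numerically in [1]?

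The appendices contain the complete proofs. In them $\gamma$ is standard Gaussian measure on $\mathbb R^n$, and $C$ is a constant that may change from line to line. It may depend on $r_0$, $p$ and a truncation level $M$, but not on $m$.

## Appendix A. The probabilistic model

Let $\mathcal P_0$ be the unconditioned Gaussian law. Almost surely every set of $m$ indices is a basis, and all its basic coordinates and nonbasic $\Delta_i$ are nonzero. A solvable instance therefore has a unique optimal basis.

We use the classical sign symmetry [11, 2]. For a fixed basis, replacing $(a_i,c_i)$ by $-(a_i,c_i)$ leaves $y$ unchanged. It reverses the sign of $x_i^*$ if $i\in\mathcal B$, and of $\Delta_i$ if $i\in\mathcal N$, and changes no other such quantity. Each basis is thus optimal with probability $2^{-n}$, and
$$
Z:=\mathcal P_0(\text{solvable})=\binom nm2^{-n}.
$$
The same symmetry describes $\mathcal P$ given the optimal basis $\mathcal B$.

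**(i)** The pair $(B,b)$ is a Gaussian pair with the signs of the columns changed to make $B^{-1}b>0$. The vector $c_{\mathcal B}$ is an independent standard Gaussian.

**(ii)** Given $(B,b,c_{\mathcal B})$, the pairs $(a_i,c_i)$, $i\in\mathcal N$, are independent standard Gaussians conditioned on $\Delta_i>0$. Put
$$
\rho=(1+\|y\|^2)^{1/2},\qquad s_i=\Delta_i/\rho .
$$
The $s_i$, $i\in\mathcal N$, are then independent half-normal variables.

The kernel of an $m\times(m+1)$ Gaussian matrix is a uniformly random line. By (i), the marginal law of $y$ is therefore that of $\xi/g$, and the marginal law of $x^*_{\mathcal B}$ is that of $(|\xi_i/g|)_i$. Here $\xi\in\mathbb R^m$ and $g\in\mathbb R$ are independent standard Gaussians. Also $c^Tx^*/\|x^*\|$ is standard normal. Consequently
$$
\rho\asymp\sqrt m,\qquad\|x^*\|\asymp\sqrt m,\qquad|c^Tx^*|\lesssim\sqrt m,\qquad\sum_i\Delta_i\asymp m^{3/2}. \tag{6}
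$$
Over $i\in\mathcal N$ we have $\min s_i\asymp1/m$, $\max s_i\asymp\sqrt{\log m}$ and $\sum s_i^p\asymp m$. This proves (4).

We also need a bound on order statistics. The half-normal density is less than one. Among at most $n$ independent half-normals, a union bound gives
$$
{\rm Prob}\Big(\text{the $j$-th smallest is at most }\frac j{8n}\Big)\le\binom nj\Big(\frac j{8n}\Big)^j\le e^{-j}. \tag{7}
$$

## Appendix B. Drawing a second cost

Let $h(A)$ be the Gaussian measure of the costs that are nonpositive on $\ker A\cap\mathbb R^n_+$. For nonempty $P$, these are the costs bounded above on $P$. The number of draws in Theorem 2 is geometric with mean $1/h(A)$. Although $Z$ can be exponentially small, this mean is bounded in probability.

**Lemma 2.** *Under $\mathcal P$, $h(A)\gtrsim1$.*

*Proof.* Define
$$
\mu(A)=m^{3/2}\max\{\min_iz_i:\ z\in\ker A,\ \|z\|=1\}.
$$
If $h<1$, there is a nonzero nonnegative kernel vector. Almost surely the columns in its support span $\mathbb R^m$, so it can be perturbed to a strictly positive kernel vector. Thus $h<1$ implies $\mu>0$. We claim that
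$$
\mathcal P_0(0<\mu\le t)\le CZe^{Ct}\qquad(t>0). \tag{8}
$$

Assume (8) for the moment, and let $z$ attain the maximum. For a solvable instance,
$$
-c^Tz=\sum_i\Delta_iz_i\ge\mu\, m^{-3/2}\sum_i\Delta_i .
$$
Under $\mathcal P_0$, the variable $c^Tz$ is standard normal and independent of $A$. Hence, for integers $j\ge0$,
$$
\mathcal P\Big(j<\mu\le j+1,\ \sum_i\Delta_i\ge m^{3/2}/M\Big)\le Ce^{C(j+1)}e^{-j^2/(2M^2)} .
$$
Summing over large $j$ and using (6) gives $\mu\lesssim1$. Moreover $\mathcal P_0(\text{solvable}\mid A)\le h(A)$, so (8) gives
$$
\mathcal P(0<\mu\le t,\ h\le\eta)\le C\eta e^{Ct}.
$$
Taking $t$ large and then $\eta$ small proves the lemma.

The proof of (8) is a Gaussian variant of the condition number calculations in [12]. Realize $\ker A$, in law, as the row space of a $d\times n$ Gaussian matrix $H$. Let $\delta$ be the distance from the origin to the convex hull of the columns of $H$.

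If $\mu>0$, then $\delta>0$. The unit vector $\nu$ pointing to the nearest point of the hull has $H^T\nu\ge\delta\mathbf 1$, so $\delta\le\|H\|\mu m^{-3/2}$. The norm $\|H\|$ is independent of the row space, and is at most $3\sqrt n$ with probability at least $1/2$. Therefore
$$
\mathcal P_0(0<\mu\le t)\le2\,{\rm Prob}(0<\delta\le\delta_0),\qquad\delta_0=3t\sqrt n\,m^{-3/2}.
$$

When $\delta>0$, the nearest point is a strictly positive convex combination of $j\le d$ linearly independent columns, which form a matrix $H_J$. Put $W=H_J^TH_J$, $\mathbf e=\mathbf 1/\sqrt j$ and $l=d-j+1$. The coefficients of the combination are $\delta^2W^{-1}\mathbf 1$. If also $\delta\le\delta_0$, three conditions follow:

- $1/(\mathbf e^TW^{-1}\mathbf e)\le d\delta_0^2$, because the left side equals $j\delta^2$;
- $W^{-1}\mathbf e>0$;
- the other columns have positive inner product with $H_JW^{-1}\mathbf e$.

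Fix $J$. Given $H_J$, the third condition has probability $2^{j-n}$. For the other two we use the standard Gaussian regression facts [13]. The variable $1/(\mathbf e^TW^{-1}\mathbf e)$ has law $\chi^2_l$. It is independent of the direction of $W^{-1}\mathbf e$. That direction is distributed as the direction of $\chi_{l+1}\mathbf e+\xi$, where $\xi$ is an independent standard Gaussian in $\mathbf e^\perp$.

The first condition thus has probability at most $(d\delta_0^2/2)^{l/2}/\Gamma(l/2+1)$.

Relative to a uniform unit vector $\omega\in\mathbb R^j$, the direction of $W^{-1}\mathbf e$ has density $2(\omega^T\mathbf e)_+^l/\mathbb E|\omega_1|^l$. We have $\mathbb E\chi_j^l\le[j(j+2)\cdots(j+2l-2)]^{1/2}\le d^{l/2}$, and so
$$
\mathbb E|\omega_1|^l=\frac{\mathbb E|g|^l}{\mathbb E\chi_j^l}\ge\frac{2^{l/2}\,\Gamma((l+1)/2)}{\sqrt\pi\,d^{l/2}} .
$$
The second condition has probability at most $2^{1-j}/\mathbb E|\omega_1|^l$.

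By the duplication formula for $\Gamma$, the product of the three bounds is at most $2^{1-n}(d\delta_0)^l/l!$. There are $\binom nj\le\binom nd(d/m)^{l-1}$ sets $J$ of size $j$. Summing over $l$ gives
$$
{\rm Prob}(0<\delta\le\delta_0)\le2Z\,\frac md\,\exp(d^2\delta_0/m),
$$
which proves (8). ∎

Let $\mathcal Q$ be the product law $\mathcal P\otimes\gamma$ of $(A,b,c,c')$, restricted to the event that $c'$ is bounded above on $P$. We do not renormalize it. It equals $Z^{-1}$ times the Gaussian law restricted to the event that both problems are solvable, so it is symmetric in $c$ and $c'$. In particular, the $\mathcal Q$-measure of an event involving only $(A,b,c')$ is at most the probability of that event in the ensemble.

The actual joint law with the calibration cost, still denoted $\mathcal P$, has density $1/h(A)$ relative to $\mathcal Q$. It is also symmetric, and for every event $E$ and $\eta>0$,
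$$
\mathcal P(E)\le\mathcal P(h<\eta)+\mathcal Q(E)/\eta . \tag{9}
$$

## Appendix C. Comparing the two optimal solutions

Put $k=|\mathcal B'\setminus\mathcal B|$. In $\mathbb R^{m+2}$ define
$$
\hat a_i=(a_i,c_i,c_i'),\qquad u=(y,-1,0)/\rho,\qquad u'=(y',0,-1)/\rho' .
$$
Then $u$ and $u'$ are unit vectors, $s_i=\hat a_i^Tu$ and $s_i'=\hat a_i^Tu'$. Let $\theta$ be the angle between $u$ and $u'$. For $M\ge1$ let
$$
\mathcal E=\{\rho\ge\sqrt m/M,\ \ |c^Tx^*|\le M\sqrt m\}.
$$
This event depends only on $(B,b,c_{\mathcal B})$. By (6), its probability is close to one when $M$ is large.

**Lemma 3.** *For all $\tau>0$,*
$$
\mathcal Q(\mathcal E,\ k\ge\tau m^{2/3})+\mathcal Q(\mathcal E,\ \theta\ge\tau m^{-1/3})\le C\exp\big(-\min(\tau^6,m^{2/3})/C\big).
$$

*Proof.* We may assume that $\tau\ge1$ and that $m$ is large.

*The number of columns.* Put $j=\lfloor\tau m^{2/3}/3\rfloor$ and $t=j^3/(400M^2n^2)$. Outside a set of $\mathcal Q$-measure at most $2e^{-j}+3e^{-t^2/2}+2e^{-m/C}$, the following hold:

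- fewer than $j$ indices in $\mathcal N$ have $\Delta_i\le\rho j/(8n)$;
- fewer than $j$ indices in $\mathcal B'$ have $x_i'\le\|x'\|j/(16n\sqrt m)$;
- $\|x'\|\ge\sqrt m/(2t)$;
- $-c^Tx'\le t\|x'\|$.

The first is (7). The next two follow from (7) and the representation $x_i'=|\xi_i/g|$, whenever $\sqrt m/2\le\|\xi\|\le2\sqrt m$ and $|g|\le t$. For the last, symmetry gives
$$
\mathcal Q(-c^Tx'>t\|x'\|)=\mathcal Q(-c'^Tx^*>t\|x^*\|)\le e^{-t^2/2}, \tag{10}
$$
since $c'$ is independent of $x^*$ under the product law.

Suppose in addition that $\mathcal E$ holds and $k\ge3j$. At least $j$ indices of $\mathcal B'\setminus\mathcal B$ then lie in neither of the two exceptional lists. By (2),
$$
\frac{j^3\rho\,\|x'\|}{128\,n^2\sqrt m}\le c^T(x^*-x')\le M\sqrt m+t\|x'\|\le3Mt\|x'\| .
$$
This gives $j^3\le384M^2n^2t$, contrary to the choice of $t$. Since $t\ge\tau^3/C$, the bound on $k$ follows.

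*The angle.* We use the block argument for stable compression schemes, due to Bousquet, Hanneke, Moran and Zhivotovskiy [14]. Work under the product law, and condition on $\mathcal B$ and $(B,b,c_{\mathcal B},c'_{\mathcal B})$. By (ii), the $\hat a_i$, $i\in\mathcal N$, are independent Gaussians conditioned on $\hat a_i^Tu>0$. For a fixed vector at angle $\vartheta$ from $u$, each has negative inner product with it with probability $\vartheta/\pi$.

Let $\vartheta=\tau m^{-1/3}$, which we may assume is at most $\pi$, and let $K=\lfloor\vartheta d/40\rfloor$. Split $\mathcal N$ into $2K$ blocks, each of size at least $d/(4K)$.

If $k\le K$, then $\mathcal B'\subset\mathcal B\cup U$ for some union $U$ of $K$ blocks. The problem with cost $c'$ restricted to the columns $\mathcal B\cup U$ has the same optimal basis, so those columns determine $u'$. The remaining columns, at least $d/4$ in number, must all satisfy $\hat a_i^Tu'>0$. A union bound over $U$ gives
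$$
\mathcal Q(k\le K,\ \theta\ge\vartheta)\le4^K(1-\vartheta/\pi)^{d/4}\le e^{-\vartheta d/25}.
$$
The first part of the proof bounds $\mathcal Q(\mathcal E,\ k>K)$. ∎

Lemmas 2 and 3, together with (6), (9) and (10), show that under $\mathcal P$,
$$
k\lesssim m^{2/3},\qquad\theta\lesssim m^{-1/3},\qquad c^T(x^*-x')\lesssim\sqrt m . \tag{11}
$$

## Appendix D. The lower bound for all admissible flows

The proof uses the Gaussian measure of shifted normal cones. These measures were studied for a different purpose, exact regularization, in [15].

*Proof of Proposition 1.* By Lemma 1, $\lambda_i=\kappa_i\Delta_i$, and we may assume that every $\kappa_i$ is positive. For $v\in\mathbb R^{\mathcal N}$ set
$$
\Psi(v)=\gamma\{c:\ \Delta_i(c)\ge v_i\text{ for all }i\in\mathcal N\}/\gamma(\mathcal K).
$$
This function is smooth and positive, and it is log-concave by Prékopa's theorem [16]. Put $f=-\nabla\log\Psi(0)$, which has positive entries. Concavity gives
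$$
{\rm Prob}(\Delta_i\ge v_i\text{ for all }i\in\mathcal N)\le e^{-f^Tv}\qquad(v\ge0).
$$
Taking $v$ along a coordinate axis and integrating shows that $\eta_i:=f_i\,\mathbb E\Delta_i\le1$. Taking $v_i=t/(S\kappa_i)$, where $S=\sum_if_i/\kappa_i$, shows that
$$
{\rm Prob}(\lambda_{\min}\ge t/S)\le e^{-t}. \tag{12}
$$

Now differentiate the identity $\gamma(\mathcal K+\tau\bar c)/\gamma(\mathcal K)=\Psi(\tau\,\mathbb E\Delta)$ at $\tau=0$. The left side has derivative $-\|\bar c\|^2$, so $q=\sum_i\eta_i$.

Let $\alpha=p/(p+1)$, with $\alpha=1$ for $p=\infty$. Since $\eta_i\le1$, Hölder's inequality yields
$$
q\le\sum_i\eta_i^\alpha=\sum_i(\mathbb E\lambda_i)^\alpha(f_i/\kappa_i)^\alpha\le\big(S\,\|\mathbb E\lambda\|_p\big)^\alpha . \tag{13}
$$

Choose $\omega\ge0$ of dual norm one with $\omega^T\mathbb E\lambda=\|\mathbb E\lambda\|_p$. The variable $Y=\omega^T\lambda$ satisfies $0\le Y\le\|\lambda\|_p$ and has a log-concave density. Thus $\phi(a)=-\log{\rm Prob}(Y>a)$ is convex, $\phi(0)=0$, and $\phi(Y)$ is exponential with mean one. Jensen's inequality gives $\phi(\mathbb EY)\le1$, and convexity then gives $\phi(\sigma\mathbb EY)\le\sigma$. Hence
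$$
{\rm Prob}\big(\|\lambda\|_p\le\sigma\|\mathbb E\lambda\|_p\big)\le\sigma . \tag{14}
$$
Outside the events in (12) and (14), inequality (13) gives $R_p\ge\sigma q^{1+1/p}/t$. ∎

**Lemma 4.** *At the optimal vertex of the ensemble, $q\gtrsim m^{2/3}$.*

*Proof.* We use two published facts.

- There is an absolute constant $C_0$ such that the $L$-th smallest singular value of an $m\times m$ standard Gaussian matrix is at most $C_0L/\sqrt m$, with probability tending to one as $L\to\infty$, uniformly in $m\ge 2L$ [17, 18]. By (i), this applies to $B$.
- For a standard Gaussian conditioned on a convex set of positive measure, every linear functional of norm one has variance at most one [19].

Fix $\varepsilon>0$. By (6) and (11), we can choose a large $M$ such that, with probability at least $1-\varepsilon$,
$$
\|y-(\rho/\rho')y'\|\le\rho\,\theta\le Mm^{1/6}.
$$
Let $L=\lfloor m^{2/3}/(8C_0M)^2\rfloor$. Let $\Pi$ project onto the right singular vectors of $B$ belonging to its $L$ smallest singular values, and put $v=(\rho/\rho')\Pi B^Ty'$. Since $c_{\mathcal B}=B^Ty$, with probability at least $1-\varepsilon-o(1)$,
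$$
\|\Pi c_{\mathcal B}-v\|\le\frac{C_0L}{\sqrt m}\,Mm^{1/6}\le\frac{\sqrt L}8 .
$$
By (i), $\|\Pi c_{\mathcal B}\|^2$ has law $\chi_L^2$. So $\|\Pi c_{\mathcal B}\|\ge\frac34\sqrt L$ with probability $1-o(1)$. On these events the unit vector $\nu=v/\|v\|$ satisfies
$$
\nu^Tc_{\mathcal B}\ge\|\Pi c_{\mathcal B}\|-2\|\Pi c_{\mathcal B}-v\|\ge\sqrt L/2 .
$$

The factor $\rho$ cancels in $\nu$, so $\nu$ is a function of $(A,b,\mathcal B,c')$. Given these data, $c$ is Gaussian conditioned on $\mathcal K$. By the second fact and Chebyshev's inequality, $|\nu^T(c_{\mathcal B}-\bar c_{\mathcal B})|\le\sqrt L/4$ except with probability $16/L$. Hence $\sqrt q\ge\nu^T\bar c_{\mathcal B}\ge\sqrt L/4$ with probability at least $1-\varepsilon-o(1)$. ∎

*Proof of Theorem 1.* Condition on $A$, $b$, the seed of the flow and the optimal basis. The function $G$ is then fixed, and $c$ is Gaussian conditioned on $\mathcal K$. Proposition 1 gives $R_p\gtrsim q^{1+1/p}$, with constants independent of the flow. Lemma 4 completes the proof. ∎

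## Appendix E. The rates of the rescaled flow

*Proof of Theorem 2.* The number of draws was bounded in Lemma 2.

*Admissibility and convergence.* Almost surely every point of $P$ has at least $m$ positive coordinates. Hence $AX_\kappa A^T$ is invertible on $P$, and the field is smooth there. Writing $\tilde y(x)=(AX_\kappa A^T)^{-1}AX_\kappa c$, we have
$$
F_i=\kappa_ix_i(c_i-a_i^T\tilde y),\qquad AF=0,\qquad c^TF=\sum_i\kappa_ix_i(c_i-a_i^T\tilde y)^2 .
$$
The flow is therefore admissible. Since $\tilde y(x^*)=y$, its rates are $\kappa_i\Delta_i$.

Along an interior trajectory, the function $\sum_i(x_i-x_i^*\log x_i)/\kappa_i$ has derivative $-c^T(x^*-x)$. This function is bounded below and has bounded sublevel sets. The trajectory thus exists for all time, and the nonincreasing gap $c^T(x^*-x)$ is integrable. The gap tends to zero, and (2) gives $x\to x^*$.

*Deleting one column.* Put $w=m^{-1/3}$ and work under the product law. By permutation symmetry we may fix $\mathcal B$.

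For $i\in\mathcal N$, delete $\hat a_i$. By (i) and (ii), the remaining data follow the product law for $n-1$ variables, with the same optimal basis and the same $u$. The reduced problem is feasible, because it still contains $x^*$. Its cost $c'$ is bounded whenever the full one is. When the reduced cost is bounded, let $u^{(i)}$ be the reduced problem's version of $u'$, and let $\theta_i$ be its angle with $u$.

Let $\mathcal E_i$ be the event that $\mathcal E$ holds, $u^{(i)}$ exists and $\theta_i\le1$. It does not depend on $\hat a_i$. Lemma 3 applies to each reduced problem. On $\mathcal E$, all the events $\mathcal E_i$ therefore hold outside a set of $\mathcal Q$-measure $o(1)$.

Given the reduced data, we can write
$$
\hat a_i^Tu^{(i)}=s_i\cos\theta_i+\zeta_i\sin\theta_i ,
$$
where $s_i$ is half-normal, $\zeta_i$ is standard normal, and the two are independent.

Suppose the full cost $c'$ is bounded. If the last expression is positive, the reduced optimum remains optimal when column $i$ is restored. If it is negative, then $i\in\mathcal B'$, for otherwise $\mathcal B'$ would be the reduced optimal basis and would have $s_i'<0$. Thus
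$$
s_i'=(s_i\cos\theta_i+\zeta_i\sin\theta_i)_+ .
$$
On $\mathcal E_i$ this gives $s_i/2-\theta_i|\zeta_i|\le s_i'\le s_i+\theta_i|\zeta_i|$.

Define $V_i=2(1+\theta_i|\zeta_i|/w)$ on $\mathcal E_i$, and $V_i=2$ elsewhere. When $\mathcal E_i$ holds and $c'$ is bounded, we obtain
$$
V_i^{-1}\le\frac{w+s_i'}{w+s_i}\le V_i . \tag{15}
$$

Under the product law, $V_i$ is independent of $s_i$. By Lemma 3, and since $\theta_i/w\le m^{1/3}$ on $\mathcal E_i$, each fixed moment of $V_i$ is bounded. A union bound also shows that, with probability $1-o(1)$, we have $\theta_i/w\le C(\log m)^{1/6}$ and $|\zeta_i|\le C(\log m)^{1/2}$ for every $i$ for which $\mathcal E_i$ holds. Hence, with probability $1-o(1)$,
$$
\max_iV_i\le C(\log m)^{2/3}. \tag{16}
$$

*Estimating the rates.* For $i\in\mathcal N$ put
$$
z_i=s_i/w,\qquad \ell_i=z_i(1+s_i'/w)^{-5/2},\qquad \psi(z)=z(1+z)^{-5/2}.
$$
By (5),
$$
\lambda_i=\rho w\,z_i\Big(1+\frac{\rho'}{\sqrt m}\,\frac{s_i'}w\Big)^{-5/2}.
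$$
Since $\rho,\rho'\asymp\sqrt m$, we have $\lambda_i\asymp m^{1/6}\ell_i$ simultaneously for all $i\in\mathcal N$. Wherever (15) holds,
$$
V_i^{-5/2}\psi(z_i)\le\ell_i\le V_i^{5/2}\psi(z_i),\qquad\ell_i\le V_i . \tag{17}
$$

The density of $z_i$ is at most $w$. For finite $p\ge1$, independence gives
$$
\mathbb E\sum_{i\in\mathcal N}V_i^{5p/2}\psi(z_i)^p\le C\,d\,w\int_0^\infty\psi(z)^p\,dz\le Cm^{2/3}. \tag{18}
$$

For the smallest rate, use $\psi(z)\ge\min(z,z^{-3/2})/6$. Let $0<\sigma<1$. If $V_i^{-5/2}\psi(z_i)\le\sigma m^{-2/3}$, then either
$$
s_i\le6\sigma V_i^{5/2}/m\qquad\text{or}\qquad s_i^{3/2}V_i^{5/2}\ge m^{1/6}/(6\sigma).
$$
The first event has probability at most $C\sigma/m$, by independence. The second has probability at most $C\sigma^6/m$, by Markov's inequality for the sixth moment. The probability that either occurs for some $i$ is at most $C\sigma$.

We transfer these estimates to $\mathcal P$ with (9). First choose $\eta$ small and $M$ large, using Lemma 2 and (6). Then choose $\sigma$ small, and apply (16), (17) and Markov's inequality to (18). The result is
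$$
\lambda_{\min}\gtrsim m^{-1/2},\qquad\|\lambda\|_p\lesssim m^{\frac16+\frac2{3p}}\quad(p<\infty),\qquad\|\lambda\|_\infty\lesssim m^{1/6}(\log m)^{2/3}.
$$
Taking ratios proves the theorem. ∎

## Appendix F. The distance between the two bases

*Proof of Theorem 3.* The upper bound is in (11). For the lower bound we show that there are too few plausible bases close to $\mathcal B$.

For every normal cone, Jensen's inequality gives
$$
e^{q}\le\mathbb E\big[e^{\bar c^Tc}\mid c\in\mathcal K\big]\le e^{q/2}/\gamma(\mathcal K),\qquad\text{so}\qquad\gamma(\mathcal K)\le e^{-q/2}. \tag{19}
$$

Fix $\varepsilon>0$. By (6), (7), (11), Lemma 4 and the symmetry between the costs, we can choose $M$ so that all of the following hold with probability at least $1-\varepsilon$:

- both gaps $c^T(x^*-x')$ and $c'^T(x'-x^*)$ are at most $M\sqrt m$;
- for each of the two costs and every $j\ge\sqrt m$, the $j$-th smallest nonbasic $\Delta_i$ is at least $j/(M\sqrt m)$, and the $j$-th smallest basic coordinate is at least $j/(Mm)$;
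- the normal cone at $x'$ has $q'\ge m^{2/3}/M$.

Suppose also that $k\le\sigma m^{2/3}$, where $0<\sigma<1$. Rank the indices of $\mathcal N$ by increasing $\Delta_i$, and let $r_1>\dots>r_k$ be the ranks of the members of $\mathcal B'\setminus\mathcal B$.

We claim that $j^2r_j\le Cm^2$ for every $j\le k$. This is immediate if $j<2\sqrt m$ or $r_j<\sqrt m$. Otherwise, consider the indices with ranks $r_1,\dots,r_j$. At least $j/2$ of them have rank at least $j/2$ among the basic coordinates of $x'$. By (2),
$$
\frac j2\cdot\frac{r_j}{M\sqrt m}\cdot\frac j{2Mm}\le M\sqrt m ,
$$
which proves the claim. It follows that
$$
\sum_{j\le k}r_j^{1/3}\le Cm^{2/3}k^{1/3}\le D:=C\sigma^{1/3}m^{8/9}.
$$

For any $\beta>0$, the number of sets of positive integers whose cube roots sum to at most $D$ is at most
$$
e^{\beta D}\prod_{r\ge1}\big(1+e^{-\beta r^{1/3}}\big)\le\exp(\beta D+6\beta^{-3}).
$$
With $\beta=D^{-1/4}$ this is $\exp(7D^{3/4})$.

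The same argument applies to $\mathcal B\setminus\mathcal B'$, ranked by increasing $x_i^*$, using the second gap $\sum_i\Delta_i'x_i^*$. Hence $\mathcal B'$ belongs to a list of at most $\exp(C\sigma^{1/4}m^{2/3})$ bases, and this list is determined by $(A,b,c)$.

Under the product law, $c'$ is independent of the list. By (19), each feasible basis whose normal cone has $q\ge m^{2/3}/M$ is optimal for $c'$ with probability at most $\exp(-m^{2/3}/(2M))$. The event under consideration therefore has $\mathcal Q$-measure at most
$$
\exp\Big(\Big(C\sigma^{1/4}-\frac1{2M}\Big)m^{2/3}\Big),
$$
which tends to zero when $\sigma$ is small. By (9) and Lemma 2, its $\mathcal P$-probability also tends to zero. Thus $\mathcal P(k\le\sigma m^{2/3})\le\varepsilon+o(1)$. ∎
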